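\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rv}{\mathbf{v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cal}{\mathrm{Cal}}
\newcommand{\Rfn}{\mathrm{Ref}}
\newcommand{\Reg}{\mathrm{Reg}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\newcommand{\takeaway}[2]{\par\medskip\noindent\fbox{\parbox{0.97\linewidth}{\textbf{Takeaway #1:} #2}}\par\medskip}

\title{On Simultaneous Calibration in Multi-Distribution Learning}
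\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor obtained by \textit{multi-distribution learning} (MDL) is shared by several populations, and often by decision-makers with different losses. Verma, Fischer and Nalisnick bounded the calibration error of the minimax predictor by a gap in generalized entropy, for the one loss used in training. We extend their bound to arbitrary families of losses and find the exact cost of the extension. Suppose that the distributions span a space of dimension at most $d\le\infty$, and that the bound for the $j$th loss may be exceeded by $\eps_j$ times its largest entropy gap. One randomized predictor can meet all the bounds, on every instance, if and only if $\sum_j 1/(1+2\eps_j)\le 1$ over every $d$ or fewer losses. The same condition governs worst-case risk, and a sharper calibration bound in which the largest gap is replaced by a capacity. Deterministic predictors need exactly twice these tolerances. In particular, for finite $d$, a predictor built without knowledge of any loss brings every decision-maker within a factor $(d+1)/2$ of their own minimax cost, and this factor is optimal. The proof draws a mixture uniformly from a zonotope of extremal volume.
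\end{abstract}

\section{Introduction}
Forecasts are often produced in one place and used in many. Several hospitals may share a risk score although their patients differ, and each attaches its own costs to missed diagnoses and needless tests. \textit{Multi-distribution learning} (MDL) addresses the variety of populations by minimizing the worst risk over a set $\cQ$ of distributions \citep{blum2017,mohri2019,haghtalab2022}. Calibration addresses the variety of costs, since a calibrated forecast can be taken at face value whatever the cost function is.

\citet{verma2024} studied how the two fit together. For a proper loss $\ell$, the minimax predictor $h^*$ is the Bayes predictor of a distribution $Q^*$ of maximum generalized entropy $H_\ell$. Their main result (Proposition 4.1 there) bounds its calibration error, measured in the divergence of $\ell$:
\begin{equation}\label{eq:vfn}
\Cal^\ell_Q(h^*)\le H_\ell(Q^*)-H_\ell(Q)\qquad\text{for all }Q\in\cQ.
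\end{equation}
Both the predictor and the guarantee are tied to $\ell$. Their result on decision-making covers only costs whose entropy is maximized by the same $Q^*$, and they point out that their analysis yields no informative lower bound on calibration error. \citet{frohlich2024} likewise found that the optimal forecast changes with the loss. This leaves open how well one predictor can do for several losses.

We answer this question exactly, for any family of losses and any allocation of tolerance among them. The bound \eqref{eq:vfn} is the case of one loss with zero tolerance. It is an extreme case, because a predictor that meets it exactly can be promised no finite tolerance for a second loss. Our lower bounds apply to all predictors, however they are trained.

\paragraph{Summary of Results} 1.~Theorem~\ref{thm:main} gives the necessary and sufficient condition under which \eqref{eq:vfn}, a sharper capacity bound, and the minimax risk bound extend to many losses at once. 2.~Corollary~\ref{cor:tradeoff} gives the optimal trade-off between the training loss and all other losses. 3.~Proposition~\ref{prop:det} gives the corresponding condition for deterministic predictors. 4.~Proposition~\ref{prop:decision} removes the restriction on the decision-maker's cost, with the optimal factor $(d+1)/2$. 5.~Section~\ref{sec:consequences} applies the results to robust optimization and determines which calibration disparities between groups can be guaranteed.

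\section{Background}
This section fixes notation and recalls how risk controls calibration.

\paragraph{Notation} The feature space $\cX$ is a measurable space, the label set $\cY$ is finite, and $\Delta$ is the simplex over $\cY$, with vertices $e_y$. A \textit{predictor} $h$ is a Markov kernel from $\cX$ to $\Delta$: given $x$, it draws a forecast $\rv\sim h(x)$ independently of the label. It is \textit{deterministic} if every $h(x)$ is a point mass. We write $|W|=W(\cX\times\cY)$ for the total mass of a finite signed measure, so $|W|$ is linear in $W$.

\subsection{Proper Scoring Losses}
For a Borel function $\ell:\cY\times\Delta\to[0,\infty]$, put $\ell(p,v)=\sum_y p_y\ell(y,v)$, with $0\cdot\infty=0$. We call $\ell$ a \textit{proper loss} if its generalized entropy $H_\ell(p)=\ell(p,p)$ is finite and $H_\ell(p)\le\ell(p,v)$ for all $p,v$. Taking $v$ uniform shows that $H_\ell$ is bounded. A proper loss is \textit{regular} if it is lower semicontinuous in $v$. Continuous proper losses are regular, and so is the untruncated log-loss.

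For a finite nonnegative measure $W$ on $\cX\times\cY$, define the risk, entropy and regret by
\[
R^\ell_W(h)=\int \E_{\rv\sim h(x)}\ell(y,\rv)\,dW,\qquad
H_\ell(W)=\min_h R^\ell_W(h),\qquad
\Reg^\ell_W(h)=R^\ell_W(h)-H_\ell(W).
\]
For every proper loss, the minimum is attained by the Bayes predictor $h_W(x)=W(\cdot\mid x)$. The risk is linear in $W$. Hence the entropy is concave, the regret is convex, and both are positively homogeneous.

\subsection{Calibration and Refinement}
\begin{definition}
\textit{(Calibration and refinement errors)}. For a distribution $Q$, let $\bar\rv$ be the conditional law of the label given the forecast $\rv$. Then
\[
\Cal^\ell_Q(h)=\E_Q\left[\ell(\bar\rv,\rv)-H_\ell(\bar\rv)\right],\qquad
\Rfn^\ell_Q(h)=\E_Q\left[H_\ell(\bar\rv)\right].
\]
\end{definition}
The two errors add up to the risk \citep{brocker2009}. The refinement error is the risk of the recalibrated forecast $\bar\rv$, so it is at least $H_\ell(Q)$. Therefore
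\begin{equation}\label{eq:calreg}
\Cal^\ell_Q(h)\le\Cal^\ell_Q(h)+\left(\Rfn^\ell_Q(h)-H_\ell(Q)\right)=\Reg^\ell_Q(h),
\end{equation}
with equality if the label is independent of the features under $Q$. All our upper bounds on calibration error pass through \eqref{eq:calreg}, so they also control excess refinement error.

\section{Multi-Distribution Learning (MDL)}
\paragraph{Setting} Throughout, $\cQ$ is a nonempty set of distributions whose feature marginals have densities with respect to one probability measure $\nu$. We write $\dim\cQ$ for the dimension of the linear span of $\cQ$, which may be infinite. A suitable $\nu$ exists automatically if $\cX$ is countable, if $\cQ$ is compact in total variation, or if $\dim\cQ<\infty$. The convex hull of $k$ distributions has dimension at most $k$. A label-shift family, in which the law of $x$ given $y$ is fixed, has dimension at most $|\cY|$.

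\begin{definition}
\textit{(Entropy gap and capacity)}. For a proper loss $\ell$, let
\[
V_\ell=\sup_{P\in\conv\cQ}H_\ell(P),\qquad
\Gamma_\ell(Q)=V_\ell-H_\ell(Q),\qquad
\bar\Gamma_\ell=\sup_{Q\in\cQ}\Gamma_\ell(Q).
\]
The \textit{capacity} is $\rho_\ell=\sup\{H_\ell(\sum_i\mu_iQ_i)-\sum_i\mu_iH_\ell(Q_i)\}$, where the supremum is over finite mixtures of members of $\cQ$. The worst regret of a predictor $g$ is $r_\ell(g)=\sup_{Q\in\cQ}\Reg^\ell_Q(g)$.
\end{definition}
Thus $\Gamma_\ell(Q)$ is the right side of \eqref{eq:vfn}, and $\rho_\ell\le\bar\Gamma_\ell\le V_\ell$. By convexity and homogeneity, every nonnegative combination $W$ of members of $\cQ$ satisfies
\begin{equation}\label{eq:cone}
\Reg^\ell_W(g)\le |W|\,r_\ell(g).
\end{equation}
We need the minimax theorem in the following form.

\begin{lemma}\label{lem:minimax}
\textit{(From averages to all constraints)}. For each $i$ in a set $I$, let $F_i(h)=R^{\ell_i}_{Q_i}(h)-b_i$, where $Q_i\in\cQ$, $\ell_i$ is regular and $b_i\in\mathbb R$. Suppose that for every finitely supported probability vector $\mu$ on $I$, some predictor has $\sum_i\mu_iF_i(h)\le0$. Then some predictor has $F_i(h)\le0$ for all $i$.
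\end{lemma}
\begin{proof}
Give the predictors the weakest topology in which $h\mapsto\int f(x)\,\E_{\rv\sim h(x)}\varphi(\rv)\,d\nu$ is continuous for all $f\in L^1(\nu)$ and $\varphi\in C(\Delta)$. Markov kernels into a compact metric space form a compact set in this topology \citep{balder1988}. A regular loss is an increasing limit of nonnegative continuous functions, so each $F_i$ is lower semicontinuous. It therefore suffices to achieve $\max_iF_i\le\eta$ when $I$ is finite and $\eta>0$.

Let $C\subseteq\mathbb R^I$ consist of those vectors $(F_i(h))_i$ whose entries are all finite. It is convex, and the hypothesis for uniform $\mu$ shows that it is nonempty. If $C$ misses $(-\infty,\eta]^I$, separation gives a probability vector $\mu$ with $\langle\mu,u\rangle\ge\eta$ on $C$. Since $u_i\ge-b_i$ on $C$, mixing $\mu$ slightly with the uniform vector gives a fully supported $\mu'$ with $\langle\mu',u\rangle>0$ on $C$. The predictor that the hypothesis supplies for $\mu'$ has finite entries, which is a contradiction.
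\end{proof}

The next statement is the conditional form of the maximum entropy and redundancy--capacity theorems \citep{grunwald2004}. Its first half is the attainable bound of \citet{verma2024}.

\begin{proposition}\label{prop:single}
\textit{(Benchmarks for one loss)}. If $\ell$ is regular, then $\min_g\sup_{Q\in\cQ}R^\ell_Q(g)=V_\ell$ and $\min_g r_\ell(g)=\rho_\ell$.
\end{proposition}
\begin{proof}
Averaging over a mixture gives both lower bounds. For attainment, apply Lemma~\ref{lem:minimax} with $I=\cQ$, and with $b_Q=V_\ell$ or $b_Q=H_\ell(Q)+\rho_\ell$ respectively. In either case the Bayes predictor of $\sum_Q\mu_QQ$ verifies the hypothesis.
\end{proof}

\takeaway{1}{Each loss has a best worst-case risk $V_\ell$ and a best worst-case regret $\rho_\ell$. The predictors that attain them may depend on the loss.}

\section{Calibration in MDL}
We begin with an example in which \eqref{eq:vfn} is an equality although far better calibration is available. It shows that a stronger guarantee calls for a different predictor.

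\begin{example}\label{ex:gap}
Take $\cX=\cY=\{0,1\}$, the squared loss $(y-v_1)^2$, and $\cQ=\conv\{Q_1,Q_2\}$. Under $Q_1$, $(x,y)=(0,0)$ surely. Under $Q_2$, $(x,y)=(0,1)$ with probability $\kappa\in(0,1)$, and otherwise $x=1$ and $y$ is a fair coin. Under $(\kappa Q_1+Q_2)/(1+\kappa)$ the label is fair at both points, so this mixture has maximum entropy and $h^*\equiv1/2$. Hence $\Cal^\ell_{Q_1}(h^*)=\Gamma_\ell(Q_1)=1/4$. Forecasting $0$ at $x=0$ and $1/2$ at $x=1$ shows that $\rho_\ell\le\kappa$.
\end{example}

For a family of losses $(\ell_j)_{j\in J}$, we write $j$ in place of $\ell_j$ in subscripts and superscripts. The set $J$ may be infinite.

\begin{theorem}\label{thm:main}
\textit{(Simultaneous calibration error bound)}. Fix $d\in\{1,2,\dots,\infty\}$ and tolerances $\eps_j\in[0,\infty)$ for $j\in J$. Suppose that
\begin{equation}\label{eq:budget}
\sum_{j\in B}\frac1{1+2\eps_j}\le1\qquad\text{for every finite }B\subseteq J\text{ with }|B|\le d.
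\end{equation}
Let $\dim\cQ\le d$, let the losses $\ell_j$ be regular, and let $g_j$ be any predictors with $r_j(g_j)<\infty$. Then there is one predictor $h$ such that
\begin{equation}\label{eq:master}
R^j_Q(h)\le R^j_Q(g_j)+\eps_j\,r_j(g_j)\qquad\text{for all }j\in J,\ Q\in\cQ.
\end{equation}
In particular, some predictor satisfies (a) and (b) below, and some predictor satisfies (c), in each case for all $j\in J$ and $Q\in\cQ$:
\begin{enumerate}
\item[(a)] $\Cal^j_Q(h)\le\Gamma_j(Q)+\eps_j\bar\Gamma_j$;
\item[(b)] $R^j_Q(h)\le(1+\eps_j)V_j$;
\item[(c)] $\Cal^j_Q(h)\le(1+\eps_j)\rho_j$.
\end{enumerate}
Conversely, suppose that \eqref{eq:budget} fails. Then for each of (a), (b) and (c) there are a compact convex $\cQ$ on a finite space, with $\dim\cQ\le d$, and bounded, continuous, strictly proper losses, for which no predictor satisfies it. For (b) and (c), binary labels suffice.
\end{theorem}

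With one loss, \eqref{eq:budget} permits $\eps=0$, and (a) becomes \eqref{eq:vfn}. With $n$ losses and a common tolerance, the best value is
\[
\eps=\frac{\min\{n,d\}-1}{2}.
\]

The proof uses the Bayes predictor of a random mixture. Its risk under $P$ is the derivative of the entropy in the direction $P$, so averaging along that direction leaves only boundary terms.

\begin{lemma}\label{lem:segment}
\textit{(Averaging along a segment)}. Let $\ell$ be a proper loss, $Z$ a finite nonnegative measure, and $P$ a distribution. If $g$ has finite risk under $Z$ and $P$, then for every $b>0$,
\[
\int_0^b\left[R^\ell_P(h_{Z+sP})-R^\ell_P(g)\right]ds\le\Reg^\ell_Z(g).
\]
\end{lemma}
\begin{proof}
The function $\phi(s)=H_\ell(Z+sP)$ is finite, concave and nondecreasing on $[0,\infty)$. For $s>0$, the affine function $u\mapsto R^\ell_Z(h_{Z+sP})+uR^\ell_P(h_{Z+sP})$ has finite coefficients, lies above $\phi$, and equals $\phi$ at $u=s$. Thus $R^\ell_P(h_{Z+sP})=\phi'(s)$ for almost every $s$. Finally,
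\[
\int_0^b\phi'(s)\,ds\le\phi(b)-\phi(0)\le R^\ell_Z(g)+bR^\ell_P(g)-H_\ell(Z).\qedhere
\]
\end{proof}

The uniform law on a convex body is uniform along chords in every direction. Let $E$ be a finite-dimensional subspace of the span of $\cQ$. Let $K\subset E$ be a compact convex set of nonnegative measures with nonempty interior. The predictor $h_K$ draws $W$ uniformly from $K$ and forecasts $h_W(x)$. Fixing densities for a basis of $E$ makes this jointly measurable in $(W,x)$; where the conditional law is undefined, we use the uniform forecast. For $P\in E$, write $[0,P]$ for the segment from $0$ to $P$, and put
\[
\sigma_K(P)=\frac{\vol(K+[0,P])}{\vol(K)}-1.
\]

\begin{lemma}\label{lem:body}
\textit{(Averaging over a symmetric body)}. Let $K$ be centrally symmetric about $W_0$. Let $\ell$ be a proper loss and $g$ a predictor with $r_\ell(g)<\infty$, and suppose that \eqref{eq:cone} holds on $K$. Then for every $P\in E\cap\conv\cQ$,
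\[
R^\ell_P(h_K)\le R^\ell_P(g)+\left(|W_0|\,\sigma_K(P)-\tfrac12\right)r_\ell(g).
\]
\end{lemma}
\begin{proof}
Write each $W\in E$ uniquely as $D+sP$ with $|D|=0$, so that $s=|W|$, and normalize volume as $dD\,ds$. Then
\[
K=\{D+sP: D\in K_0,\ s_-(D)\le s\le s_+(D)\},
\]
where $K_0$ is the projection of $K$. Let $A=\int_{K_0}dD$, with $A=1$ if $\dim E=1$. Adding $[0,uP]$ lengthens every chord by $u$, so
\begin{equation}\label{eq:growth}
\vol(K+[0,uP])=\vol(K)+uA\quad(u\ge0),\qquad\sigma_K(P)=A/\vol(K).
\end{equation}
Reflection through $W_0$ exchanges the lower and upper ends of the chords, so $\int(s_++s_-)\,dD=2|W_0|A$. Also $\int(s_+-s_-)\,dD=\vol(K)$. Hence $\int s_-\,dD=|W_0|A-\vol(K)/2$.

Apply Lemma~\ref{lem:segment} to each chord, starting from its lower end $Z=D+s_-(D)P\in K$. By \eqref{eq:cone}, $\Reg^\ell_Z(g)\le s_-(D)\,r_\ell(g)$. Integrating over $K_0$ and dividing by $\vol(K)$ proves the claim.
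\end{proof}

It remains to choose a body with small mass and long chords in the required directions. We maximize volume, in the manner of the equivalence theorem for optimal designs of \citet{kiefer1960}.

\begin{lemma}\label{lem:zonotope}
\textit{(Choice of the body)}. Let the distributions $P_1,\dots,P_n$ span a space $E$ of dimension $m$. Let $\gamma_j>0$ satisfy $\sum_{j\in B}\gamma_j\le1$ whenever $|B|=m$. Then there are $t_j\ge0$ with $\sum_jt_j\le1$ such that the zonotope $K=\sum_j[0,t_jP_j]$ has nonempty interior in $E$ and $\sigma_K(P_j)\le1/\gamma_j$ for all $j$.
\end{lemma}
\begin{proof}
Fix coordinates on $E$. The volume formula for zonotopes \citep{shephard1974} states that
\[
f(t):=\vol\Big(\sum_j[0,t_jP_j]\Big)=\sum_{|B|=m}\left|\det(P_j)_{j\in B}\right|\prod_{j\in B}t_j .
\]
On $[0,\infty)^n$, the function $f(t)\exp(-\sum_jt_j/\gamma_j)$ is positive somewhere and vanishes at infinity. Let $t$ be a maximizer. Then $f(t)>0$, and $\partial_jf(t)/f(t)\le1/\gamma_j$ with equality when $t_j>0$. Adding $[0,P_j]$ to $K$ increases $t_j$ by one, and $f$ is affine in $t_j$. Therefore $\sigma_K(P_j)=\partial_jf(t)/f(t)\le1/\gamma_j$.

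Now draw $B$ with probability proportional to its term in $f(t)$. For every $j$, including those with $t_j=0$, we have $\Pr(j\in B)=t_j\partial_jf(t)/f(t)=t_j/\gamma_j$. Hence $\sum_jt_j=\E\sum_{j\in B}\gamma_j\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We apply Lemma~\ref{lem:minimax} to the constraints \eqref{eq:master}, indexed by $\cQ\times J$. Let $\mu$ be a finitely supported probability vector on this set. For each of the finitely many $j$ with positive marginal weight, let $P_j\in\conv\cQ$ be the conditional mean of $Q$ given $j$. Since risk is linear in the distribution, it suffices to find $h$ such that, for these $j$,
\begin{equation}\label{eq:diagonal}
R^j_{P_j}(h)\le R^j_{P_j}(g_j)+\eps_jr_j(g_j).
\end{equation}
The $P_j$ span a space of dimension at most $d$. By \eqref{eq:budget}, Lemma~\ref{lem:zonotope} applies with $\gamma_j=1/(1+2\eps_j)$. The resulting $K$ consists of nonnegative combinations of members of $\cQ$, so \eqref{eq:cone} holds on it. It is symmetric about $W_0=\frac12\sum_jt_jP_j$, and
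\[
|W_0|\,\sigma_K(P_j)-\frac12\le\frac1{2\gamma_j}-\frac12=\eps_j.
\]
By Lemma~\ref{lem:body}, $h_K$ satisfies \eqref{eq:diagonal}. This proves \eqref{eq:master}.

Next take the benchmarks from Proposition~\ref{prop:single}. If $g_j$ attains $V_j$, then $r_j(g_j)\le\bar\Gamma_j$, so $R^j_Q(h)\le V_j+\eps_j\bar\Gamma_j$. This gives (a) by \eqref{eq:calreg}, and (b) because $\bar\Gamma_j\le V_j$. If instead $g_j$ attains $\rho_j$, then $\Reg^j_Q(h)\le(1+\eps_j)\rho_j$, which gives (c). The converse is proved in Appendix~\ref{app:lower}.
\end{proof}

A designer often has one preferred loss and wants some protection under all the others. The theorem determines how much is available.

\begin{corollary}\label{cor:tradeoff}
\textit{(Training loss against all other losses)}. Let $\dim\cQ\le d$ with $2\le d<\infty$, let $\ell$ be regular, and let $0<\eps\le(d-1)/2$. Some predictor satisfies, for all $Q\in\cQ$ and all regular losses $\ell'$,
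\[
\Cal^\ell_Q(h)\le\Gamma_\ell(Q)+\eps\bar\Gamma_\ell,\qquad
\Cal^{\ell'}_Q(h)\le\Gamma_{\ell'}(Q)+\eps'\bar\Gamma_{\ell'},\qquad
\eps'=\frac{d-2}{2}+\frac{d-1}{4\eps}.
\]
No smaller $\eps'$ works on all instances. If $\eps=0$, no finite $\eps'$ does.
\end{corollary}
\begin{proof}
We have $\eps'\ge\eps$ and $\frac1{1+2\eps}+\frac{d-1}{1+2\eps'}=1$, so \eqref{eq:budget} holds. In the two remaining cases this sum exceeds one, and the converse applies with $d$ losses.
\end{proof}

The factor two in \eqref{eq:budget} is exactly what randomization gains.

\begin{proposition}\label{prop:det}
\textit{(Deterministic predictors)}. Consider finite feature spaces and bounded continuous proper losses. A deterministic predictor satisfying \eqref{eq:master} exists on every instance with $\dim\cQ\le d$ if and only if $\sum_{j\in B}1/(1+\eps_j)\le1$ for every finite $B\subseteq J$ with $|B|\le d$. The same equivalence holds for (a).
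\end{proposition}
The proof is in Appendix~\ref{app:det}.

We turn to decisions. Let $c:\cY\times\mathcal A\to[0,\infty)$ be a cost with a finite action set, and let $a(v)$ be any measurable best response to the forecast $v$. The loss $c(y,a(v))$ is bounded and proper, but it need not be regular. The following direct construction covers such losses as well.

\begin{proposition}\label{prop:decision}
\textit{(Decision-making with arbitrary costs)}. Let $\dim\cQ=d<\infty$. There is a predictor $h^\circ$, depending only on $\cQ$, such that
\begin{equation}\label{eq:free}
R^\ell_Q(h^\circ)\le R^\ell_Q(g)+\frac{d-1}2\,r_\ell(g)
\end{equation}
for every bounded proper loss $\ell$, predictor $g$ and $Q\in\cQ$. Moreover, for every cost $c$ and every randomized rule $\pi$ from features to actions, the forecast $\rv\sim h^\circ(x)$ satisfies
\[
\sup_{Q\in\cQ}\E_Q\,c(y,a(\rv))\le\frac{d+1}2\,\sup_{Q\in\cQ}\E_Q\,c(y,\pi(x)).
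\]
The factor $(d+1)/2$ cannot be lowered.
\end{proposition}
\begin{proof}
In the span of $\cQ$, let $\mathcal Z$ be the Hausdorff closure of the family of zonotopes $\sum_j[0,t_jQ_j]$ with $Q_j\in\cQ$, $t_j\ge0$ and $\sum_jt_j=1$. These sets are uniformly bounded, so $\mathcal Z$ is compact by the Blaschke selection theorem. Volume is continuous on compact convex sets, so some $K\in\mathcal Z$ has maximum volume, and this volume is positive. Put $h^\circ=h_K$.

The body $K$ consists of nonnegative measures and is symmetric about a point of mass $1/2$. For a bounded loss, regret is continuous in total variation, so \eqref{eq:cone} extends to $K$. For $Q\in\cQ$ and $u>0$, the body $(K+[0,uQ])/(1+u)$ belongs to $\mathcal Z$. Maximality and \eqref{eq:growth} give $1+u\sigma_K(Q)\le(1+u)^d$. Letting $u\to0$ yields $\sigma_K(Q)\le d$, and Lemma~\ref{lem:body} proves \eqref{eq:free}.

This argument uses $g$ only through the linear functional $W\mapsto R^\ell_W(g)$, which dominates $H_\ell(W)$. For $\ell(y,v)=c(y,a(v))$, the expected cost of $\pi$ is also such a functional. Its worst regret is at most its worst cost, which gives the second inequality. Optimality is shown in Appendix~\ref{app:featureless}.
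\end{proof}

For each bounded regular loss, $h^\circ$ thus satisfies (a), (b) and (c) together, with $\eps=(d-1)/2$. In Example~\ref{ex:gap} its calibration error is at most $3\kappa/2$ on all of $\cQ$, compared with $1/4$ for $h^*$, and its worst risk exceeds the optimum by at most $3\kappa/2$.

\paragraph{Guide to Practitioners} Condition \eqref{eq:budget} can be read as a budget. A user with tolerance $\eps$ takes the share $1/(1+2\eps)$, and only the $d$ largest shares are charged. Exact minimax training spends the whole budget on one loss. With $k$ known populations and unknown users, there is a simple alternative: give the populations independent uniform weights and fit the weighted mixture (Corollary~\ref{cor:groups}). The guarantee is an expectation over the draw, so the weights should be redrawn across uses.

\takeaway{2}{One MDL predictor can serve decision-makers with arbitrary costs. The price in calibration and risk is given exactly by \eqref{eq:budget}, and it is bounded as soon as either the number of losses or the dimension of $\cQ$ is bounded.}

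\section{Related Work}
\paragraph{MDL} The closest work is \citet{verma2024}, from which we take the setting and the use of the calibration--refinement decomposition. Bounds on group calibration by excess risk also appear in \citet{liu2019}. The single-loss theory rests on \citet{grunwald2004}. For one loss, part (c) of Theorem~\ref{thm:main} follows at once from that theory and \eqref{eq:calreg}; our contribution is the simultaneous guarantee and its converse. \citet{frohlich2024} respond to the dependence on the loss by allowing set-valued forecasts, while we quantify what ordinary forecasts can achieve. For $k$ distributions, the Bayes predictor of their uniform mixture gives the elementary factor $k$ in (b) and (c). Theorem~\ref{thm:main} replaces this by the optimal $(\min\{n,d\}+1)/2$ for $n$ losses, however many distributions there are.

\paragraph{Relation to Multi-Calibration and Omnipredictors} Multi-calibration \citep{hebert2018}, omniprediction \citep{gopalan2022} and panprediction \citep{balakrishnan2026} serve many groups or losses with arbitrarily small additive error. \citet{noarov2026} obtain optimal guarantees of this kind with deterministic predictors. In these settings the groups share a conditional label law, so $\rho_\ell=0$ and the difficulty is statistical or computational. Here the label laws conflict, and both the error and the advantage of randomization persist when $\cQ$ is known. U-calibration \citep{kleinberg2023} asks for small online regret under all proper losses, and \citet{ucal2026} matches the minimax regret of each loss up to a factor $|\cY|\log T$ over $T$ rounds. That comparison is with the best fixed forecast for a sequence of outcomes.

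\paragraph{Scheduling and Perturbation} \citet{ckk2010} proved that $(k+1)/2$ is the optimal ratio of task-independent algorithms for fractional scheduling on $k$ machines; see also \citet{koutsoupias2014}. Our Lemma~\ref{lem:tasks} is a weighted version of their lower-bound idea, which we then embed in forecasting problems. Optimizing after a uniform perturbation goes back to \citet{hannan1957} and \citet{kalai2005}. Our upper bound adapts the shape of the perturbation to the distributions and the tolerances.

\section{Consequences}\label{sec:consequences}
We return to the two applications considered by \citet{verma2024}.

\paragraph{Distributionally Robust Optimization} Ambiguity sets often have infinite dimension, and Theorem~\ref{thm:main} still applies to them. Any two regular losses can be served within a factor $3/2$ of their minimax risks. A countable list can be served with $\eps_j=(j^2+j-1)/2$, since $\sum_{j\ge1}1/(j^2+j)=1$.

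The capacity also gives a better rate for small sets. Take the log-loss and $\cQ=\{Q:\mathrm{KL}(Q\,\|\,P)\le\tau\}$. The chain rule gives $\Reg^\ell_Q(h_P)\le\tau$, so $\rho_\ell\le\tau$. In contrast, $\bar\Gamma_\ell$ is of order $\sqrt\tau$ as $\tau\to0$ already when there are no features and $P$ is a coin of bias $1/3$.

\paragraph{Min-Max Fairness} Tolerances can also be attached to groups. This determines which non-uniform calibration guarantees are possible.

\begin{corollary}\label{cor:groups}
\textit{(Attainable disparities)}. Let $\eps_1,\dots,\eps_k\ge0$ and $\gamma_i=1/(1+2\eps_i)$. Every family $\cQ=\{Q_1,\dots,Q_k\}$ admits a predictor with
\[
\Cal^\ell_{Q_i}(h)\le(1+\eps_i)\rho_\ell\qquad\text{for all }i\text{ and all regular }\ell
\]
if and only if $\sum_i\gamma_i\le1$. In that case one may use the Bayes predictor of $\sum_i\gamma_iU_iQ_i$, where the $U_i$ are independent and uniform on $[0,1]$.
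\end{corollary}
\begin{proof}
Fix $i$ and $\ell$, and let $g$ attain $\rho_\ell$. Condition on $Z=\sum_{j\ne i}\gamma_jU_jQ_j$ and apply Lemma~\ref{lem:segment} with $P=Q_i$ and $b=\gamma_i$. By \eqref{eq:cone},
\[
R^\ell_{Q_i}(h)-R^\ell_{Q_i}(g)\le\frac{\E|Z|}{\gamma_i}\,\rho_\ell\le\frac{1-\gamma_i}{2\gamma_i}\,\rho_\ell=\eps_i\rho_\ell.
\]
Now use \eqref{eq:calreg}. Necessity is shown in Appendix~\ref{app:featureless}.
\end{proof}

\section{Discussion}
\paragraph{Conclusions} The entropy-gap bound is one endpoint of a family of guarantees, and condition \eqref{eq:budget} describes that family exactly. The same condition settles the worst-case cost of sharing a robust predictor among decision-makers with different losses.

\paragraph{Limitations and Future Work} Our results concern known distributions and unrestricted predictors. We give no sample complexity bounds, and \eqref{eq:master} is in general an existence statement. The common dominating measure excludes Wasserstein balls on continuous feature spaces. Sharpness is over all instances of a given dimension, so a particular $\cQ$ may allow smaller tolerances. Finally, our converse for (a) uses as many labels as there are losses in a set violating \eqref{eq:budget}. We do not know whether (a), unlike (b) and (c), can be improved for binary labels.

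\appendix
\section{Lower Bounds}\label{app:lower}
Suppose that \eqref{eq:budget} fails on a set $B$, which we identify with $[n]=\{1,\dots,n\}$. Put
\[
\gamma_j=\frac1{1+2\eps_j},\qquad G=\sum_{j=1}^n\gamma_j>1,\qquad\eta=\frac{G-1}5.
\]
Since each $\gamma_j\le1$, we have $2\le n\le d$. Losses with indices outside $B$ play no role and can be taken to be the Brier loss.

\subsection{An Allocation Problem}
A \textit{task} $t$ has two owners $i_t<j_t$ in $[n]$. It has size $p_t>0$ for the first and $q_t>0$ for the second. Given a finite set $T$ of tasks, an allocation $\theta\in[0,1]^T$ gives the fraction $\theta_t$ of task $t$ to $i_t$ and the rest to $j_t$. Scenario $j\in[n]$ assigns weights $\omega_{jt}\ge0$ to the tasks. The load of $i$ in scenario $j$ is
\[
\Lambda_{ji}(\theta)=\sum_{t:\,i_t=i}\omega_{jt}\theta_tp_t+\sum_{t:\,j_t=i}\omega_{jt}(1-\theta_t)q_t.
\]

\begin{lemma}\label{lem:tasks}
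\textit{(No allocation suits all scenarios)}. There are tasks and weights with the following properties.
\begin{enumerate}
\item[(i)] For each $j$, some $\theta^j\in\{0,1\}^T$ has $\Lambda_{ji}(\theta^j)=1$ for all $i$.
\item[(ii)] Every $\theta\in[0,1]^T$ has $\Lambda_{ji}(\theta)>1+\max\{\eps_i,\eps_j\}+\eta$ for some $i,j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $M=(1+\max_j\eps_j+\eta)/\eta$. For each pair $\{i,j\}$, create a task of size $1/\gamma_i$ for $i$ and $1/\gamma_j$ for $j$. For each $j$, choose some $j'\ne j$ and create an \textit{anchor} task of size $1$ for $j$ and $M$ for $j'$. Scenario $j$ gives weight $\gamma_i$ to the pair task $\{i,j\}$ for each $i\ne j$, weight $1$ to the anchor of $j$, and weight $0$ to all other tasks. Giving each task $\{i,j\}$ to $i$, and the anchor to $j$, proves (i).

Suppose that $\theta$ violates (ii). The bound on $\Lambda_{jj'}$ forces $j$ to take at least the fraction $1-\eta$ of its anchor. Let $z_{ji}$ be the fraction of the pair task $\{i,j\}$ that $j$ takes. Then
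\[
1-\eta+\sum_{i\ne j}z_{ji}\frac{\gamma_i}{\gamma_j}\le\Lambda_{jj}(\theta)\le1+\eps_j+\eta=\frac{1+\gamma_j}{2\gamma_j}+\eta.
\]
Multiply by $\gamma_j^2$, sum over $j$, and use $z_{ij}+z_{ji}=1$. With $S=\sum_j\gamma_j^2\le G$, this gives
\[
(1-\eta)S+\frac{G^2-S}2\le\frac{G+S}2+\eta S.
\]
Hence $G^2-G\le4\eta S\le4\eta G$, which contradicts $G-1=5\eta$.
\end{proof}

\paragraph{From Tasks to Losses} For cost vectors $b,b'\in[0,\infty)^{\cY}$ and $\delta>0$, let $\vartheta(v)$ be $\langle v,b'-b\rangle/(2\delta)$ clipped to $[0,1]$. This value minimizes $\langle v,zb+(1-z)b'\rangle+\delta z^2$ over $z\in[0,1]$. Therefore
\[
\lambda_{b,b'}(y,v)=\vartheta(v)b_y+(1-\vartheta(v))b'_y+\delta\vartheta(v)^2
\]
is a bounded continuous proper loss, with entropy at most $\min\{\langle v,b\rangle,\langle v,b'\rangle\}+\delta$. Below we attach such a loss $\lambda_t$, with response $\vartheta_t$, to each task, and set
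\begin{equation}\label{eq:losses}
\ell_j(y,v)=\sum_t\omega_{jt}\lambda_t(y,v)+\frac\delta2\|v-e_y\|_2^2 .
\end{equation}
These losses are strictly proper. With $\Omega=1+\max_j\sum_t\omega_{jt}$, the quadratic terms contribute at most $\Omega\delta$ to any risk. In each construction $\cQ=\conv\{Q_1,\dots,Q_n\}$. Passing to the convex hull changes neither $V_j$ nor $\rho_j$.

\subsection{The Converse in Theorem~\ref{thm:main}}\label{app:featureless}
Let $\cX$ be a single point, let $\cY=[n]$, and let $Q_i$ put all its mass on label $i$. Use \eqref{eq:losses} with $\lambda_t=\lambda_{b,b'}$ for $b=p_te_{i_t}$ and $b'=q_te_{j_t}$. By Lemma~\ref{lem:tasks}(i),
\[
H_j(v)\le\sum_iv_i\Lambda_{ji}(\theta^j)+\Omega\delta=1+\Omega\delta\qquad\text{for all }v\in\Delta,
\]
so $V_j\le1+\Omega\delta$. Also $H_j(Q_i)\le\Omega\delta$, because for each task one of the two cost vectors vanishes at $i$.

Given any predictor $h$, put $\theta_t=\E\,\vartheta_t(\rv)$. Equality holds in \eqref{eq:calreg}, so $\Cal^j_{Q_i}(h)\ge\Lambda_{ji}(\theta)-\Omega\delta$. Fix $\delta$ with $(2+\max_j\eps_j)\Omega\delta\le\eta$. By Lemma~\ref{lem:tasks}(ii), some $i,j$ satisfy
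\[
\Cal^j_{Q_i}(h)>\left(1+\max\{\eps_i,\eps_j\}\right)V_j .
\]
Each of $\Gamma_j(Q_i)$, $\bar\Gamma_j$ and $\rho_j$ is at most $V_j$, and risk is at least calibration error. Thus (a), (b) and (c) all fail. The same inequality proves necessity in Corollary~\ref{cor:groups}.

For Proposition~\ref{prop:decision}, the case $d=1$ is immediate. Otherwise take $n=d$ and a common tolerance $0\le\eps<(d-1)/2$. On the same distributions, use the actions $\{0,1\}^T$ and the costs $c_j(i,\theta)=\Lambda_{ji}(\theta)$. By (i), each cost has minimax value at most $1$. The rule that sets $a(v)_t=1$ exactly when $p_tv_{i_t}\le q_tv_{j_t}$ is a best response for every $c_j$. Its expected cost under $Q_i$ is $\Lambda_{ji}(\E\,a(\rv))$, which by (ii) exceeds $1+\eps$ for some $i,j$. \qed

\subsection{Binary Labels}
Let $\cY=\{0,1\}$. We place the tasks at widely separated decision thresholds. Choose distinct numbers $\alpha_t\in(i_t,i_t+1)$, so that $i_t<\alpha_t<j_t$. Let $s>0$ be the least distance between two points of $\{\alpha_t:t\in T\}\cup[n]$. For $N>1$, put $\xi=N^{-s}$.

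Build $\lambda_t$ from the following two actions, and define $\ell_j$ by \eqref{eq:losses}. The first action, \textit{high}, costs $N^{\alpha_t}$ if $y=0$ and nothing otherwise. The second, \textit{low}, costs $N^{-\alpha_t}$ if $y=1$ and nothing otherwise. High is cheaper exactly when the odds of label $1$ exceed $N^{2\alpha_t}$.

There is a feature $x_t$ for each task and a private feature for each $Q_i$. Only $Q_{i_t}$ and $Q_{j_t}$ give mass to $x_t$, and
\[
Q_{i_t}(x_t,0)=\kappa p_tN^{-\alpha_t},\qquad Q_{j_t}(x_t,1)=\kappa q_tN^{\alpha_t}.
\]
We complete the distributions in one of two ways.
\begin{itemize}
\item For (b), put no further mass on the $x_t$, and give each private feature the label $0$.
\item For (c), require $Q_i(x,1)=N^{2i}Q_i(x,0)$ for all $i$ and $x$.
\end{itemize}
In both cases all remaining mass goes to the private feature, which is possible once $\kappa>0$ is small enough in terms of $N$. In both cases the odds at $x_t$ are at most $N^{2i_t}$ under $Q_{i_t}$ and at least $N^{2j_t}$ under $Q_{j_t}$.

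\textit{Regret of an arbitrary predictor.} The regret is a sum of nonnegative terms, one for each feature and each summand of \eqref{eq:losses}. Keep only the terms $(x_t,\lambda_t)$. For $Q_{i_t}$, high costs $\kappa p_t$ there and low costs at most $\kappa p_t\xi$. For $Q_{j_t}$, low costs $\kappa q_t$ and high costs at most $\kappa q_t\xi$. With $\theta_t=\E_{\rv\sim h(x_t)}\vartheta_t(\rv)$, it follows that
\begin{equation}\label{eq:binlow}
\Reg^j_{Q_i}(h)\ge\kappa(1-\xi)\Lambda_{ji}(\theta)-\Omega\delta.
\end{equation}

\textit{A benchmark for $\ell_j$.} Let $g_j$ make the Bayes forecast on the private features. At $x_t$, let it forecast the odds $N^{2\alpha_t+s}$ if $\theta^j_t=1$, and $N^{2\alpha_t-s}$ otherwise. For small $\delta$, every response $\vartheta_u$ to these odds is exactly $0$ or $1$. There are three cases at $x_t$.
\begin{itemize}
\item If $u=t$, the action follows $\theta^j_t$. It is optimal for one owner, and costs the other $\kappa p_t$ or $\kappa q_t$, as in the allocation problem.
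\item If $\alpha_u<\alpha_t$, the action is high. It is optimal for $Q_{j_t}$ and costs $Q_{i_t}$ at most $\kappa p_t\xi$.
\item If $\alpha_u>\alpha_t$, the action is low. It is optimal for $Q_{i_t}$ and costs $Q_{j_t}$ at most $\kappa q_t\xi$.
\end{itemize}
With $C=\Omega\sum_t(p_t+q_t)$, Lemma~\ref{lem:tasks}(i) now gives
\begin{equation}\label{eq:binup}
\rho_j\le r_j(g_j)\le\kappa(1+C\xi)+\Omega\delta.
\end{equation}

Choose $N$ large, then $\kappa$ as above, and then $\delta/\kappa$ small. By \eqref{eq:binlow} and Lemma~\ref{lem:tasks}(ii), every predictor has some $i,j$ with
\[
\Reg^j_{Q_i}(h)>(1+\eps_j)\left(\kappa(1+C\xi)+2\Omega\delta\right).
\]
In the first completion, the feature determines the label under each $Q_i$, so $H_j(Q_i)\le\Omega\delta$. By \eqref{eq:binup}, $V_j\le\kappa(1+C\xi)+2\Omega\delta$, and (b) fails. In the second, the label is independent of the feature under each $Q_i$, so regret equals calibration error. By \eqref{eq:binup}, (c) fails. \qed

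\section{Proof of Proposition~\ref{prop:det}}\label{app:det}
\paragraph{Sufficiency} Put $a_j=1/(1+\eps_j)$. The set $\Delta^{\cX}$ of deterministic predictors is compact and the risks are continuous on it. It therefore suffices to treat a finite $J$ and finitely many members of $\cQ$. Let $C$ be their convex hull, which has affine dimension at most $d-1$, and let $\bar Q$ be their average. Fix $s\in(0,1)$. For $W\in C$, let $h^W$ be the Bayes predictor of $(1-s)W+s\bar Q$, with the uniform forecast at features of zero $\bar Q$-mass. It depends continuously on $W$.

Given $(P_j)\in C^J$, consider the convex sets $C_j=a_jP_j+(1-a_j)C$. If $|B|\le d$, the sets with $j\in B$ share the point $\sum_{j\in B}a_jP_j+(1-\sum_{j\in B}a_j)\bar Q$. Hence $\bigcap_jC_j\ne\emptyset$, by Helly's theorem when $|J|>d$. The correspondence
\[
\left(W,(P_j)_j\right)\ \mapsto\ \Big(\bigcap_jC_j\Big)\times\prod_j\operatorname*{arg\,max}_{P\in C}\left[R^j_P(h^W)-R^j_P(g_j)\right]
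\]
on $C\times C^J$ has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point.

At that point, fix $j$ and put $a=(1-s)a_j$. Then $h^W$ is a Bayes predictor of $aP_j+(1-a)P'$ for some $P'\in C$. Comparing it with $g_j$ under this mixture gives
\[
a\left[R^j_{P_j}(h^W)-R^j_{P_j}(g_j)\right]\le(1-a)\left[R^j_{P'}(g_j)-R^j_{P'}(h^W)\right]\le(1-a)\,r_j(g_j).
\]
By the choice of $P_j$, the excess of $h^W$ over $g_j$ is at most $(1/a-1)r_j(g_j)$ on all of $C$. A limit point of these predictors as $s\to0$ satisfies \eqref{eq:master}. Statement (a) follows as in Theorem~\ref{thm:main}.

\paragraph{Necessity} Suppose that the condition fails on $B=[n]$. Choose $\beta_j>1+\eps_j$ with $G'=\sum_j1/\beta_j>1$. Use the distributions of Appendix~\ref{app:featureless}, and let $\ell_j=\lambda_{b,b'}$ with $b=\beta_je_j$, $b'=(1,\dots,1)$ and $2\delta\le1-1/G'$. The forecast $g_j=e_j$ has loss $1$ on every label. Hence $V_j=H_j(Q_j)=1$ and $\Gamma_j(Q_j)=0$, while $r_j(g_j)\le1$ and $\bar\Gamma_j\le1$.

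A deterministic predictor is a single forecast $v$, and some $j$ has $\beta_jv_j\le1/G'$. For this $j$ the response is $\vartheta(v)=1$. Therefore $R^j_{Q_j}(v)\ge\beta_j>1+\eps_j$ and $\Cal^j_{Q_j}(v)>\eps_j$, so both \eqref{eq:master} and (a) fail. \qed

\end{document}
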